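# Consistency Analysis of the SRIVC Estimator under Minimal Persistence of Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic consistency theorem of Pan, González, Welsh and Rojas for the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) requires persistent excitation of order $2n+1$ (or $2n$ for a zero-order hold and a strictly proper model). A model with $n$ poles and $m$ zeros has only $n+m+1$ parameters. We determine the order that is needed, for stable systems with known $n$ driven through a zero-order or first-order hold.

For the estimator that filters the output exactly, which is the one their proof covers, order $n+m+1$ is necessary and sufficient for generic consistency. This holds for every system whose poles do not alias onto one another. For the standard estimator, which interpolates the output, the same order is necessary for a non-singular limiting normal matrix. For almost every system it also suffices for generic non-singularity and for a consistent fixed point, with no bound on the sampling period or the interpolation error.

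If the relative degree is at least two (zero-order hold) or one (first-order hold), then for almost every system order $n+m+2$ makes this fixed point, in large samples, the best-fitting model in any compact neighbourhood of the true parameters. Convergence of the standard iteration itself is not claimed. We prove convergence results for two sampled-data variants.

## 1 Introduction

The SRIVC method [6] estimates a continuous-time (CT) transfer function from sampled data. Pan, González, Welsh and Rojas [1] analysed its consistency when the input comes from a zero-order hold (ZOH) or a first-order hold (FOH). Their main theorem has three parts: the normal matrix is generically non-singular, the true parameter is the only converging point, and the iterates approach it as the sample size grows.

That theorem assumes a Nyquist condition on the poles and persistent excitation of order $2n+1$, reduced to $2n$ for a ZOH and a strictly proper model. A remark in [1] explains the order. Sampling creates additional zeros, and an input with fewer spectral lines may have its lines at those zeros. The efficiency analysis [2] also assumes order $2n+1$. The aim of this paper is to replace this order by the number of parameters, for arbitrary input frequencies and any sampling period.

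The output needs separate attention. The proof in [1] merges the prefilter with the true system before discretising. It therefore describes an estimator that filters the CT output exactly, called the *theoretical* SRIVC estimator in [2]. The *standard* estimator filters an interpolant of the output samples, and its normal matrix contains an interpolation error. Later work, such as [4], assumes that this error is small.

The closest result on excitation is [3, Theorem 4]. It uses $n+m+1$ spectral lines, but for a CT multisine that does not pass through a hold, and only for sufficiently small sampling periods. For relative degree zero or one, the converging points agree with those of the discrete-time (DT) refined method [5]. This correspondence fails for higher relative degrees, where $2n+1$ and $n+m+1$ differ most.

We assume a stable single-input single-output system with known $n$, a known hold, and stationary ergodic data with noise independent of the input. The results are as follows.

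- For the theoretical estimator, order $n+m+1$ is the exact threshold for generic consistency, for every system whose poles do not alias onto one another (Theorem 1).
- For the standard estimator and almost every system, the same order gives generic non-singularity and a consistent fixed point. If the relative degree is at least two (ZOH) or one (FOH), one more spectral line identifies that fixed point on any compact parameter set (Theorem 2).
- If the relative degree is at least three (ZOH) or two (FOH) and the poles are not confined to the Nyquist band, the additional line is necessary for every choice of frequencies (Proposition 4).

The case of an overfitted denominator, which is included in the statement in [1], is not treated.

As in [1], we use the analytic-function argument of [7, 8], which reduces generic non-singularity to non-singularity at one point. The point used in [1] is the true parameter, and this choice is what requires the larger order. We use instead a complex model, some of whose poles move to infinity through their own aliases.

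The global statement rests on Ax's theorem [9] and a transcendence degree count of the kind customary in its applications. That restrictions on a model can resolve aliasing goes back to [11]. General counting results for analytic models [10] use generically chosen experiments, whereas here the frequencies are fixed and arbitrary.

Section 2 defines the system and the estimators. Section 3 contains the results, Section 4 gives examples, and Section 5 concludes. The supporting lemmas are in the Appendix.

## 2 Preliminaries

The system is $y(t)=G^*(p)u(t)+v(t)$, where $G^*=B^*/A^*$ and $p=d/dt$. The model is $G_\theta=B/A$, with
$$A(p)=a_1p^n+\dots+a_np+1,\qquad B(p)=b_0p^m+\dots+b_m,$$
where $n\ge1$, $0\le m\le n$ and $\theta=[a_1,\dots,a_n,b_0,\dots,b_m]^\top$. The sampling period $T>0$ is arbitrary. We take it as the unit of time, so that $t_k=k$.

Let $\Theta$ be the set of real $\theta$ for which $A$ is Hurwitz of degree $n$, and let $\Theta_{\mathbb C}$ be the corresponding set of complex $\theta$. Both sets are open and connected, as is seen by moving the zeros of $A$ to $-1$.

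Put $\nu=1$ for a ZOH input and $\nu=2$ for an FOH input. Put $\delta=1$ if $\nu=1$ and $m<n$, and $\delta=0$ otherwise. Define
$$d=n+m+1,\qquad q=n-m-\delta\ge0 .$$
The excitation order required in [1] is $d+q=2n+1-\delta$. If $q\ge1$, then $\nu+\delta=2$.

Let $y^\circ(t)$ be a signal with $y^\circ(t_k)=y(t_k)$. The filtered output, regressor and instrument are
$$y_f=\frac1A\,y^\circ,\qquad \varphi_f=\frac1A\,[-p^ny^\circ,\dots,-py^\circ,\;p^mu,\dots,u]^\top,$$
$$\hat\varphi_f=\frac{\partial (G_\theta u)}{\partial\theta}=\frac1{A^2}\,[-p^nB,\dots,-pB,\;p^mA,\dots,A]^\top u .$$
Each entry is the output of one proper filter, started from rest and sampled at $t_k$. The **theoretical estimator** uses $y^\circ=y$. The **standard estimator** uses the ZOH or FOH interpolant of the samples $y(t_k)$.

The SRIVC update is
$$\theta_{j+1}=\Big[\sum_{k=1}^N\hat\varphi_f\varphi_f^\top\Big]^{-1}\sum_{k=1}^N\hat\varphi_fy_f ,$$
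with all filters evaluated at $\theta_j$. Let $\varepsilon(t_k,\theta)=y(t_k)-(G_\theta u)(t_k)$, and define
$$R_N=\frac1N\sum_{k=1}^N\hat\varphi_f\varphi_f^\top,\qquad g_N=\frac1N\sum_{k=1}^N\hat\varphi_f\,\varepsilon,\qquad V_N=\frac1N\sum_{k=1}^N\varepsilon^2 .$$
Since $y_f-\varphi_f^\top\theta=\varepsilon$ at the sampling instants,
$$\theta_{j+1}=F_N(\theta_j),\qquad F_N(\theta)=\theta+R_N(\theta)^{-1}g_N(\theta). \tag{1}$$
Only $R_N$ depends on the choice of $y^\circ$, and $\nabla V_N=-2g_N$.

We write $R,g,V$ for the steady-state expectations of $R_N,g_N,V_N$, and $F(\theta)=\theta+R^{-1}g$. We write $J^*$ for the steady-state value of $E\{\hat\varphi_f\hat\varphi_f^\top\}$ at the true parameter $\theta^*$.

Let $\mu$ be the spectral measure of the input samples on the unit circle, so that $E\{u(t_k)u(t_{k-l})\}=\int z^l\,d\mu$. The **excitation order** $r\le\infty$ is the number of points in the support of $\mu$. It is the largest order of which the input is persistently exciting. For stable DT filters put
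$$\langle f_1,f_2\rangle=\int f_1(z)f_2(1/z)\,d\mu(z).$$
On filters with real coefficients this is the inner product of $L^2(\mu)$. The DT equivalent of $G$ under the input hold is denoted by $\mathcal Z[G]$.

**Definition 1.** An estimator is *generically consistent* if, for Lebesgue almost every $\theta\in\Theta$, the matrix $R(\theta)$ is non-singular and $F_N(\theta)\to\theta^*$ with probability one.

**Definition 2.** The iteration (1) *converges consistently from* $\theta_1$ if the following holds with probability one. For all large $N$, every iterate is defined and lies in $\Theta$, and $\lim_j\theta_j$ exists. This limit tends to $\theta^*$ as $N\to\infty$.

We use the following standard fact throughout.

**(Z)** A holomorphic function on $\Theta_{\mathbb C}$ that is not identically zero is non-zero almost everywhere on $\Theta$.

## 3 Theoretical Results

**Assumption 1.** $A^*$ is Hurwitz of degree $n$, $\deg B^*\le m$, and $A^*$ and $B^*$ are coprime.

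**Assumption 2.** The input and the disturbance are independent, and jointly stationary and ergodic under a shift by one sampling period. The input samples have finite second moment. The disturbance is measurable, with zero mean and bounded variance. The system is in steady state.

**Assumption 3.** The input is generated by a ZOH or an FOH, and the same hold is used for the input in $\varphi_f$ and $\hat\varphi_f$.

**Assumption 4.** No two zeros of $A^*$ differ by a non-zero integer multiple of $2\pi\mathrm i/T$.

Coloured DT noise, as in [1], is covered by letting $v(t)$ be its held version. Ergodicity justifies replacing sample means by expectations. Assumption 4 is weaker than the Nyquist condition of [1], and it does not involve the iterates.

**Theorem 1 (Generic consistency under minimal excitation).** *Consider the theoretical SRIVC estimator under Assumptions 1–4. It is generically consistent if and only if $r\ge n+m+1$. When $r\ge n+m+1$, the following statements hold.*

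1. *The open set $\Theta_0=\{\theta\in\Theta:\det R(\theta)\ne0\}$ has full measure in $\Theta$.*
2. *$F(\theta)=\theta^*$ on $\Theta_0$, so $\theta^*$ is the only possible fixed point of $F$. With probability one, $F_N\to\theta^*$ uniformly on compact subsets of $\Theta_0$.*
3. *If $J^*$ is non-singular, the iteration converges consistently from every $\theta_1\in\Theta_0$, and $\sup_{j\ge2}\|\theta_j-\theta^*\|\to0$ with probability one. The matrix $J^*$ is non-singular for almost every $\theta^*$. If $r\ge 2n+1-\delta$, it is non-singular for every $\theta^*$ that satisfies the assumptions.*

*Proof of Theorem 1, necessity.* If $r<d$, the $d$ instrument filters are linearly dependent in the $r$-dimensional space $L^2(\mu)$. Hence $R(\theta)$ is singular for every $\theta$ and every choice of $y^\circ$. Sufficiency follows from Statements 1 and 2. ∎

*Proof of Theorem 1, Statement 1.* Let $S(\theta)$ be the Sylvester matrix whose rows are the coefficient vectors of $-p^nB,\dots,-pB,p^mA,\dots,A$. It is non-singular when $A$ and $B$ are coprime. Indeed, $A(0)=1$, so $pPB=QA$ with $\deg P<n$ forces $A$ to divide $P$, and then $P=Q=0$.

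The noise is uncorrelated with the instrument. Therefore, as in [1],
$$R(\theta)=S(\theta)\,\Phi(A)\,S(\theta^*)^\top,\qquad \Phi_{il}(A)=\Big\langle\mathcal Z\Big[\frac{p^{d-i}}{A^2}\Big],\mathcal Z\Big[\frac{p^{d-l}}{AA^*}\Big]\Big\rangle. \tag{2}$$
The function $\det\Phi$ is holomorphic by Lemma 6(a), and it is not identically zero by Lemma 9. Apply (Z) to $\det\Phi$ and $\det S$. ∎

*Proof of Theorem 1, Statement 2.* In steady state, $y_f-\varphi_f^\top\theta^*=(A^*/A)v$. Hence
$$\varepsilon=\varphi_f^\top(\theta^*-\theta)+(A^*/A)v,$$
and so
$$g(\theta)=R(\theta)(\theta^*-\theta). \tag{3}$$
Thus $F=\theta^*$ on $\Theta_0$. The convergence of $F_N$ follows from Lemma 7(a). ∎

*Proof of Theorem 1, Statement 3.* By (2), $R(\theta^*)=J^*$. If this matrix is non-singular, $\Theta_0$ contains a closed ball $\mathcal B$ centred at $\theta^*$. By Lemma 7, for large $N$ the map $F_N$ is a contraction of $\mathcal B$ into itself and $\theta_2\in\mathcal B$. The iterates therefore converge, and
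$$\sup_{j\ge2}\|\theta_j-\theta^*\|\le\sup_{\theta\in\mathcal B\cup\{\theta_1\}}\|F_N(\theta)-\theta^*\|\to0 .$$

Lemma 10 shows that $J^*$ is non-singular for almost every $\theta^*$. If $r\ge2n+1-\delta$, then Lemma 6(b, c), applied to $A^{*2}$, shows that $\Phi(A^*)$ is positive definite, and hence so is $J^*$. ∎

For the standard estimator the factorisation (2) is not available. The next theorem does not treat the difference as a small perturbation.

**Theorem 2 (Standard estimator).** *Consider the standard SRIVC estimator under Assumptions 1–3. Fix the sampling period, the orders, the holds and any input with $r\ge n+m+1$. For almost every $\theta^*\in\Theta$, the following statements hold.*

1. *$R(\theta)$ is non-singular at $\theta^*$ and at almost every $\theta\in\Theta$.*
2. *There is a ball centred at $\theta^*$ in which, with probability one, $F_N$ has exactly one fixed point $\hat\theta_N$ for all large $N$, and $\hat\theta_N\to\theta^*$.*
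3. *Let $\mathcal C\subset\Theta$ be any compact set with $\theta^*$ in its interior. Suppose that either*
   - *$q\ge1$ and $r\ge n+m+2$, or*
   - *$q=0$ and all poles $\lambda$ of models in $\mathcal C$ satisfy $|\operatorname{Im}\lambda|<\pi/T$.*

   *Then, with probability one, $\hat\theta_N$ is the unique minimiser of $V_N$ on $\mathcal C$ for all large $N$.*

*If $r<n+m+1$, then $R(\theta)$ is singular for all $\theta$ and $\theta^*$.*

The last assertion was proved with Theorem 1.

*Proof of Theorem 2, Statement 1.* Let $\mathcal Z_y$ denote discretisation with the output hold. The noise-free regressor is obtained from the input samples through the filters
$$-\mathcal Z_y[p^l/A]\,\mathcal Z[G^*]\quad(1\le l\le n),\qquad \mathcal Z[p^l/A]\quad(0\le l\le m). \tag{4}$$
Thus $R$ is holomorphic in $(\theta,\theta^*)$. By Lemma 10, $\det R(\theta^*)\neq0$ for almost every $\theta^*$. For each such $\theta^*$, apply (Z) to $\theta\mapsto\det R(\theta)$. ∎

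*Proof of Theorem 2, Statement 2.* By Lemma 10 we may assume that $R(\theta^*)$ and $J^*$ are non-singular. We have
$$g(\theta)=\langle\partial_\theta\mathcal Z[G_\theta],\mathcal Z[G^*-G_\theta]\rangle,$$
so $g(\theta^*)=0$ and $Dg(\theta^*)=-J^*$. The map $\theta\mapsto\theta+(J^*)^{-1}g(\theta)$ therefore fixes $\theta^*$ and has zero derivative there.

Apply Lemma 7 to $\theta\mapsto\theta+(J^*)^{-1}g_N(\theta)$ on a small closed ball where $R$ is non-singular. For large $N$, the function $g_N$ has exactly one zero in the ball, and this zero tends to $\theta^*$. Since $R_N$ is then non-singular on the ball, this zero is the only fixed point of (1) in it. ∎

*Proof of Theorem 2, Statement 3.* The limiting cost is
$$V(\theta)=\|\mathcal Z[G^*-G_\theta]\|_{L^2(\mu)}^2+E\{v(0)^2\}.$$
If $q\ge1$ and $r\ge d+1$, Lemma 12 shows that, for almost every $\theta^*$, the first term vanishes only at $\theta^*$. If $q=0$, the same holds on $\mathcal C$ by Lemma 6(b, c) applied to $AA^*$, because $2n+1-\delta=d$.

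Since $V_N\to V$ uniformly on $\mathcal C$, all minimisers of $V_N$ on $\mathcal C$ tend to $\theta^*$. For large $N$ they are interior points of $\mathcal C$, so they are zeros of $g_N$. They also lie in the ball of Statement 2, so they equal $\hat\theta_N$. ∎

Theorem 2 does not say that the standard iteration is attracted to $\hat\theta_N$. The next corollary gives two ways of reaching this point from sampled data. Both change only $y^\circ$, so the equation $g_N=0$ is unchanged.

**Corollary 3.**

1. *Let Assumptions 1–4 hold, let $J^*$ be non-singular, and let $\theta_1\in\Theta_0$. Let $y^\circ$ be the ZOH or FOH interpolant of the output recorded with period $T/M$. For every sufficiently large fixed integer $M$, the iteration converges consistently from $\theta_1$.*
2. *In the setting of Theorem 2, Statement 3, let $y^\circ$ be $G_{\theta_j}u$ plus the held residual $\varepsilon(t_k,\theta_j)$. Fix a dense sequence in $\mathcal C$, and run the iteration from its first $L_N$ points, where $L_N\to\infty$. Among the limits that lie in $\mathcal C$, keep one with the smallest $V_N$. For almost every $\theta^*$, with probability one, the result is $\hat\theta_N$ for all large $N$.*

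*Proof of Corollary 3, Statement 1.* Let $R^{(M)}$ and $F^{(M)}$ be the limiting normal matrix and map, and let $R$ refer to the theoretical estimator. The noise-free output has bounded second moment and is mean-square continuous between the instants $t_k$. Its interpolation error vanishes at each $t_k$, and tends to zero boundedly in mean square elsewhere. Hence $R^{(M)}\to R$ locally uniformly on $\Theta_{\mathbb C}$, and the derivatives converge as well. By (3),
$$F^{(M)}(\theta)-\theta^*=\big(I-R^{(M)}(\theta)^{-1}R(\theta)\big)(\theta-\theta^*).$$
Take a closed ball $\mathcal B\subset\Theta_0$ centred at $\theta^*$. For large $M$ we have $\|DF^{(M)}\|\le1/4$ on $\mathcal B$, and $F^{(M)}(\theta_1)$ lies in the interior of $\mathcal B$. Apply Lemma 7. ∎

*Proof of Corollary 3, Statement 2.* At $\theta^*$ the steady-state residual is $v(t_k)$, so $R(\theta^*)=J^*$. Hence $DF(\theta^*)=I-R(\theta^*)^{-1}J^*=0$, as for a Gauss–Newton step. By Lemma 7, for large $N$ the iteration converges to $\hat\theta_N$ from every point of a fixed ball around $\theta^*$. One of the first $L_N$ starting points eventually lies in this ball. By Theorem 2, Statement 3, its limit is the one kept. ∎

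The next result shows that the additional spectral line in Theorem 2 cannot be removed.

**Proposition 4.** *Let Assumptions 2 and 3 hold, let $q\ge2$, and take any input with $r=n+m+1$. There is a non-empty open set of parameters in $\Theta$, each of which produces the same samples $u(t_k),y(t_k)$ as infinitely many other parameters in $\Theta$. No estimator based on these samples is consistent for almost every $\theta^*\in\Theta$.*

*Proof of Proposition 4.* Let $\Psi(\theta)$ be the restriction of $\mathcal Z[G_\theta]$ to the support of $\mu$. By conjugate symmetry we regard it as a point of $\mathbb R^d$. The samples depend on $\theta$ only through $\Psi(\theta)$.

Since $d\ge3$, the support contains a non-real pair $\zeta=e^{\mathrm i\omega}$ and $\bar\zeta$. Let $\Sigma$ be the set of the other $d-2$ points. Let $H_\eta$ be a model of orders $(n-2,m)$, with $H_\eta(p)\sim\beta(\eta)p^{m-n+2}$ at infinity. By Lemma 10 there is a closed ball of parameters $\eta$ on which $\beta\ne0$ and $\eta\mapsto\mathcal Z[H_\eta]|_\Sigma$ has non-singular Jacobian. For $n=2$ the model $H_\eta$ is a constant, and this is immediate.

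For integers $t\to\infty$, and $\xi$ in a closed disc in the open right half-plane, put
$$G=\frac{H_\eta(p)}{(1-p/\lambda)(1-p/\bar\lambda)},\qquad \lambda=\mathrm i(\omega+2\pi t)-(2\pi t)^{1-q}\xi .$$
In formula (5) of the Appendix, the origin and the poles of $H_\eta$ contribute $\mathcal Z[H_\eta]+o(1)$. The pole $\lambda$ contributes $c\,(z-1)^\nu/(z-e^\lambda)$, where
$$c=-\frac{\lambda^{1-\nu}H_\eta(\lambda)}{1-\lambda/\bar\lambda}\sim-\frac{\beta(\eta)}2(2\pi\mathrm it)^{1-q},\qquad \zeta-e^\lambda\sim\zeta(2\pi t)^{1-q}\xi .$$
The pole $\bar\lambda$ contributes the same expression with $\bar c$ and $\bar\lambda$. As $c\to0$, we obtain, uniformly in $(\eta,\xi)$,
$$\mathcal Z[G]|_\Sigma\to\mathcal Z[H_\eta]|_\Sigma,\qquad \mathcal Z[G](\zeta)\to\mathcal Z[H_\eta](\zeta)-\frac{\mathrm i^{1-q}(\zeta-1)^\nu\beta(\eta)}{2\zeta\xi}.$$

The limit map has a non-singular block triangular Jacobian. By stability of the Brouwer degree, there is a non-empty open set $W\subset\mathbb R^d$ whose points are attained for every large $t$. Thus $\Psi^{-1}(W)$ is the required open set.

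Finally, the smooth map $\Psi$ sends null sets to null sets. It is therefore not injective on any subset of $\Theta$ of full measure, which rules out an estimator that is consistent almost everywhere. ∎

**Remark 5.** The systems in this proof have poles outside the Nyquist band. We do not determine whether $n+m+1$ lines can suffice in Theorem 2, Statement 3, when $q\ge1$ and the poles are known to lie inside that band.

## 4 Examples

The examples are analytical, and no simulations are reported. The table lists the excitation orders required.

| $(n,m)$ | Hold | [1] | Theorem 1; Theorem 2, Statements 1–2 | Theorem 2, Statement 3 |
|---|---|---|---|---|
| $(2,0)$ | ZOH | 4 | 3 | 4 |
| $(4,1)$ | FOH | 9 | 6 | 7 |
| $(10,0)$ | FOH | 21 | 11 | 12 |

The first row includes the system $1/(0.04p^2+0.2p+1)$ with $T=0.1$, which is simulated in [1]. For this system, a constant plus one sampled sinusoid, of any frequency in $(0,\pi/T)$, makes the theoretical estimator generically consistent.

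The next example shows why the two theorems have different conclusions. Take $G_\theta=b/(ap+1)$, $T=1$ and $r\ge2$, with a ZOH on both signals. For a candidate update $(a_+,b_+)$,
$$\mathcal Z\Big[\frac{a_+p+1}{ap+1}\Big]=\frac{(a_+/a)(z-1)+1-e^{-1/a}}{z-e^{-1/a}} .$$
The noise-free equation error vanishes when this filter cancels the pole $e^{-1/a^*}$ and $b_+=b^*$. Wherever $R$ is non-singular, the standard estimator therefore has
$$F(a,b)=\Big(a\,\frac{1-e^{-1/a}}{1-e^{-1/a^*}},\;b^*\Big).$$
This map is not constant. Hence Statement 2 of Theorem 1 does not extend to the standard estimator, however rich the input is.

## 5 Conclusion

For held inputs and a known denominator degree, the theoretical SRIVC estimator is generically consistent exactly when the excitation order is at least the number of parameters, provided the true poles do not alias onto one another. For almost every system, the same order gives the standard estimator a generically non-singular normal matrix and a consistent fixed point, at any sampling period. When $q\ge1$, one more spectral line singles out that fixed point on compact sets. When $q\ge2$ and the poles are not confined to the Nyquist band, that line is necessary.

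## 6 Appendix

Sampling the step response (ZOH) or the ramp response (FOH) of a stable proper $G$ gives
$$\mathcal Z[G](z)=(z-1)^\nu\sum\operatorname{Res}_s\frac{G(s)}{s^\nu(z-e^s)}, \tag{5}$$
where the sum runs over the poles of $G(s)/s^\nu$. We use (5) for complex coefficients as well.

A Hurwitz polynomial $C$ is *alias-free* if distinct zeros have distinct exponentials. Put $D_C(z)=\prod(z-e^\lambda)$, over the zeros of $C$ with multiplicity, and $D^*=D_{A^*}$. For a polynomial $D$ with zeros in the open unit disc, put
$$\mathcal K(D)=\{Q/D:\deg Q\le\deg D-\delta\},\qquad\dim\mathcal K(D)=\deg D+1-\delta .$$
We also use the functions
$$\chi_x(z)=\frac{(x-1)(z-1)^{\nu-1}}{z-x},\qquad \chi'_x(z)=\partial_x\chi_x(z)=\frac{(z-1)^\nu}{(z-x)^2}.$$

Two spaces, each spanned by $d$ filters, are *paired* if the $d\times d$ matrix of products $\langle\cdot,\cdot\rangle$ between these filters is non-singular. This property survives small uniform perturbations of the filters on the unit circle. When the spanning filters are real, it can be tested on real linear combinations.

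**Lemma 6.**

*(a) $\mathcal Z[G](1)=G(0)$. As a continuous function on the unit circle, $\mathcal Z[G]$ depends holomorphically on the coefficients of $G$, for a Hurwitz denominator of fixed degree.*

*(b) Let $C$ be alias-free. Then $\mathcal Z$ maps $\{P/C:\deg P\le\deg C-\delta\}$ bijectively onto $\mathcal K(D_C)$. For either hold, it maps $\{pP/C:\deg P<\deg C\}$ bijectively onto $\{(z-1)Q/D_C:\deg Q<\deg C\}$.*

*(c) A non-zero element of $\mathcal K(D)$ has fewer than $\dim\mathcal K(D)$ zeros on the unit circle. In particular, it is non-zero in $L^2(\mu)$ if $\dim\mathcal K(D)\le r$.*

*(d) Let $q\ge1$ and $\deg D\ge\delta$. Suppose a complex measure $\sigma$ on the unit circle annihilates $\mathcal K(D)$ and every $\chi'_x$ with $0<x<1$. Then it annihilates every stable filter of relative degree at least $\delta$.*

*Proof of Lemma 6.* For (a), evaluate (5) at $z=1$, and write the residues in the left half-plane as one contour integral.

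For (b), formula (5) turns a pole at $\lambda$ into a pole of the same order at $e^\lambda$, and it preserves constants. So $\mathcal Z$ is injective on proper functions with denominator $C$. The image is proper, and it is strictly proper for a ZOH and a strictly proper $G$. Both claims follow from (a) and a comparison of dimensions.

Part (c) follows from the degree of the numerator.

For (d), expanding $\chi'_x$ in powers of $x$ gives $\int(1-z^{-1})^\nu z^{-l}d\sigma=0$ for all $l\ge2-\nu=\delta$. The bounded sequence $\int z^{-l}d\sigma$, $l\ge\delta$, thus has vanishing $\nu$-th differences, so it is a constant $c$. Hence $\int f\,d\sigma=c\,f(1)$ for every stable $f$ of relative degree at least $\delta$. Taking $f=1/D$ gives $c=0$. ∎

**Lemma 7.**

*(a) Let Assumptions 1–3 hold. For each choice of $y^\circ$ used above, with probability one, $R_N,g_N,V_N$ and their derivatives converge to those of $R,g,V$, uniformly on compact subsets of $\Theta$.*

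*(b) Let $\mathcal F_N\to\mathcal F$ in $C^1$ on a closed ball $\mathcal B$ centred at $\theta^*$. Suppose that $\mathcal F(\theta^*)=\theta^*$ and $\|D\mathcal F\|\le1/4$ on $\mathcal B$. Then, for large $N$, the map $\mathcal F_N$ is a contraction of $\mathcal B$ into itself, and its fixed point tends to $\theta^*$.*

*Proof of Lemma 7.* On a compact subset of $\Theta_{\mathbb C}$, all filters have bounded direct terms and a common exponential bound on their impulse responses. The sampled signals are therefore dominated by one stationary ergodic sequence with finite second moment. The effect of starting from rest decays exponentially.

The functions $R_N,g_N,V_N$ are holomorphic. By the ergodic theorem they are almost surely locally bounded, uniformly in $N$, and they converge to $R,g,V$ on a countable dense set. Vitali's theorem gives (a).

For (b), eventually $\|D\mathcal F_N\|\le1/2$ on $\mathcal B$, and then
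$$\|\mathcal F_N(\theta)-\theta^*\|\le\tfrac12\|\theta-\theta^*\|+\|\mathcal F_N(\theta^*)-\theta^*\| .$$
The last term tends to zero, which gives both claims. ∎

The next lemma moves $q$ poles to infinity while their exponentials stay fixed. They disappear from a filter that contains them once. Each of them leaves a term $\chi'_x$ in the instrument, where they occur twice.

**Lemma 8.** *Let $A_0$ be a real alias-free polynomial of degree $m+\delta$ with $A_0(0)=1$, and let $D_0=D_{A_0}$. For $x_1,\dots,x_q\in(0,1)$ and a positive integer $t$, put*
$$\lambda_l=\log x_l+2\pi\mathrm i\,lt,\qquad C_t(p)=\prod_{l=1}^q(1-p/\lambda_l),\qquad A_t=A_0C_t .$$
*The following limits hold uniformly on the unit circle as $t\to\infty$.*

*(a) $\mathcal Z[H/C_t]\to\mathcal Z[H]$ for every stable $H$ of relative degree at least $\delta$.*

*(b) Every element of*
$$\mathcal I=\mathcal K(D_0^2)+\operatorname{span}\{\chi'_{x_1},\dots,\chi'_{x_q}\}$$
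*is a limit of filters $\mathcal Z[P_t/A_t^2]$ with $\deg P_t<d$. Here $\dim\mathcal K(D_0^2)=d-q$.*

*Proof of Lemma 8.* For $q=0$ we have $C_t=1$, and the lemma follows from Lemma 6(b). Let $q\ge1$.

Since $C_t\to1$ locally uniformly, the contributions to (5) from the origin and the poles of $H$ converge to $\mathcal Z[H]$. The numbers $\lambda_l/t$ have distinct non-zero limits, so $|C_t'(\lambda_l)|$ is of exact order $1/t$. The residue of $H/(s^\nu C_t)$ at $\lambda_l$ is therefore $O(t^{1-\nu-\delta})=O(1/t)$, while $e^{\lambda_l}=x_l$ is fixed. This proves (a).

The condition $\deg P_t<d$ says that $P_t/A_t^2$ has relative degree at least $n-m=q+\delta$. The elements of $\mathcal K(D_0^2)$ are obtained from (a) with $H=P/A_0^2$, by Lemma 6(b). For the others, take
$$G_l(p)=\frac{\lambda_lC_t'(\lambda_l)\,p^{\nu-1}}{C_t(p)(p-\lambda_l)} .$$
Its denominator divides $A_t^2$, and its relative degree is $q+\delta$. The function $G_l(s)/s^\nu$ equals $(s-\lambda_l)^{-2}$ plus simple fractions at $0,\lambda_1,\dots,\lambda_q$. The coefficients of these fractions are homogeneous of degree $-1$ in $(\lambda_1,\dots,\lambda_q)$, so they are $O(1/t)$. By (5), $\mathcal Z[G_l]\to x_l\chi'_{x_l}$. ∎

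**Lemma 9.** *Under Assumptions 1 and 4, if $r\ge d$, then $\det\Phi$ in (2) is not identically zero on $\Theta_{\mathbb C}$.*

*Proof of Lemma 9.* Suppose that $A_0A^*$ is alias-free. By Lemmas 8(a) and 6(b), the filters $\mathcal Z[p^{d-l}/(A_tA^*)]$ converge to a basis of
$$\mathcal R=\mathcal K(D_0D^*).$$
By Lemma 8(b), it suffices to choose $A_0$ and $x_1,\dots,x_q$ so that $\mathcal I$ and $\mathcal R$ are paired. We work with real elements. Since $\dim\mathcal R=d\le r$, the space $\mathcal R$ embeds in $L^2(\mu)$.

*Step 1: choose $A_0$ so that no non-zero element of $\mathcal K(D_0^2)$ is orthogonal to $\mathcal R$.*

If $A^*$ has a real factor of degree $m+\delta$, take it as $A_0$. Then $\mathcal K(D_0^2)\subset\mathcal R$, and the claim holds.

Otherwise $A^*$ has no real zeros and $m+\delta$ is odd, so $q\ge1$. By Assumption 4, $D^*$ has no real zeros either. Let $A_1$ be a real factor of $A^*$ of degree $m+\delta-1$, put $D_1=D_{A_1}$, and take
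$$A_0(p)=A_1(p)(1-p/\log x),\qquad 0<x<1 .$$
Let $Y=\mathcal K(D_1^2)$, and let $X$ be the orthogonal complement of $Y$ in $\mathcal K(D_1D^*)$. Then $\dim X=q+1\ge2$. With $e_x=1/(z-x)$,
$$\mathcal K(D_0^2)=Y\oplus\operatorname{span}\{e_x,\partial_xe_x\},\qquad\mathcal R=Y\oplus X\oplus\operatorname{span}\{e_x\}.$$
Let $\gamma_x\neq0$ be the component of $e_x$ orthogonal to $Y$, and put $\hat\gamma_x=\gamma_x/\|\gamma_x\|$.

Suppose that a non-zero element of $\mathcal K(D_0^2)$ is orthogonal to $\mathcal R$. Its coefficient $c$ of $\partial_xe_x$ is non-zero, since otherwise the element would lie in $\mathcal R$. Being orthogonal to $Y$ and to $\gamma_x$, it equals $c\|\gamma_x\|\,\partial_x\hat\gamma_x$ in $L^2(\mu)$. Hence $\partial_x\hat\gamma_x\perp X$.

If this happened for every $x\in(0,1)$, the functional $\langle\hat\gamma_x,\cdot\rangle$ on $X$ would not depend on $x$. As $\dim X\ge2$, some non-zero $f\in X$ would then satisfy $\langle e_x,f\rangle=0$ for all $x$. It would be orthogonal to $z^{-l}$ for all $l\ge1$, and also to $1\in Y$ if $\delta=0$. Expanding $f$ in powers of $z^{-1}$ would give $\langle f,f\rangle=0$, a contradiction. So some $x$ has the required property.

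*Step 2: choose $x_1,\dots,x_q$.*

By Step 1, the space $\mathcal R_0=\{f\in\mathcal R:f\perp\mathcal K(D_0^2)\}$ has dimension $q$. If $q=0$, the proof is complete.

Otherwise, let $f\in\mathcal R_0$ be orthogonal to every $\chi'_x$. Lemma 6(d), with $d\sigma=f(1/z)\,d\mu$, gives $\langle f,f\rangle=0$, so $f=0$. The functionals $\langle\chi'_x,\cdot\rangle$ therefore span the dual of $\mathcal R_0$. Choose $x_1,\dots,x_q$ so that they form a basis. This choice does not affect $\mathcal R$. No non-zero element of $\mathcal R$ is then orthogonal to $\mathcal I$, so the two spaces are paired. ∎

**Lemma 10.** *Let $\mu$ be any finite positive measure on the unit circle that is symmetric under conjugation and has at least $d$ points in its support. For almost every $\theta^*\in\Theta$, the matrix $R(\theta^*)$ of the standard estimator and the matrix $J^*$ are non-singular.*

*Proof of Lemma 10.* If $c^\top J^*c=0$ for a real vector $c$, then $c^\top R(\theta^*)=0$. By (Z), it therefore suffices to find one $\theta^*\in\Theta_{\mathbb C}$ with $\det R(\theta^*)\ne0$.

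Put $\kappa=m+\delta$. In Lemma 8, take $A_0=(1-p/\log x_0)^\kappa$, with $x_0,x_1,\dots,x_q$ distinct points of $(0,1)$. Put $D_1=\prod_{l=1}^q(z-x_l)$. By Lemma 6(b), there is a $B$ of degree at most $m$ with $\mathcal Z[B/A_0]=1/D_0$. It is coprime to $A_0$, and to $C_t$ for large $t$.

Let both the system and the model be $B/A_t$. The instrument filters then span all $\mathcal Z[P/A_t^2]$ with $\deg P<d$. By Lemmas 6(b) and 8(a), the span of the filters (4) has a spanning set that converges to one of
$$\mathcal K(D_0)+\Big\{\frac{(z-1)Q}{D_0^2D_1}:\deg Q<n\Big\}.$$
This sum is direct, because a common element would require $D_0D_1$, of degree $n$, to divide $Q$. It thus has dimension $d$ and equals $\mathcal K(D_0^2D_1)$. It remains to choose the $x_l$ so that this space is paired with $\mathcal I$.

*Case $\kappa\ge1$.* If $q=0$, the two spaces coincide, and they are paired by Lemma 6(c). Let $q\ge1$. The space $\mathcal K(D_0^2)$ contains the derivatives of $x\mapsto\chi'_x$ at $x_0$ of orders $0,\dots,2\kappa-2$. So $\mathcal I$ contains the divided difference of this map at the nodes $x_0$ (repeated $2\kappa-1$ times) and $x_1,\dots,x_l$.

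As $x_1,\dots,x_q\to x_0$, this divided difference tends to a non-zero multiple of $(z-1)^\nu/(z-x_0)^{2\kappa+l}$. Both spaces therefore have bases that converge to bases of $\mathcal K((z-x_0)^{2\kappa+q})$. That space has dimension $d$, so it is paired with itself by Lemma 6(c).

*Case $\kappa=0$.* Here $\nu=2$, $m=0$ and $d=n+1$. Put $w=1/z$, and let $x_1,\dots,x_n\to0$. Taking divided differences again, the two spaces tend to
$$\operatorname{span}\{1,\ (1-w)^2w^l:0\le l<n\}\quad\text{and}\quad\operatorname{span}\{1,w,\dots,w^n\}.$$
Let a real $f$ in the second space be orthogonal to the first. Then $\langle w^l,f\rangle=cl$ for $0\le l\le d$ and some constant $c$. Let $\Lambda$ be the real monic polynomial in $w$ of degree $d$ that is orthogonal to all polynomials of lower degree. Then
$$0=\langle\Lambda,f\rangle=c\,\Lambda'(1).$$

If $r=d$, the zeros of $\Lambda$ are the $d$ distinct support points. If $r>d$, they lie in the open unit disc. Indeed, $\Lambda=(w-w_0)\Lambda_1$ gives the classical identity $(1-|w_0|^2)\|\Lambda_1\|^2=\|\Lambda\|^2>0$ in $L^2(\mu)$. In both cases, either $1$ is a simple zero of $\Lambda$ or $\operatorname{Re}\{\Lambda'(1)/\Lambda(1)\}\ge d/2$. Hence $\Lambda'(1)\neq0$, so $c=0$ and $f=0$.

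In each case the limiting spaces are paired. Fix the $x_l$ close enough to their limits, and then take $t$ large. ∎

For the last two lemmas, let $q\ge1$ and fix $d+1$ distinct points on the unit circle. We identify a filter with its vector of values at these points.

Let $A=\prod_{l=1}^n(1-p/\lambda_l)$ have simple zeros, and define
$$c_0=(\nu-1)B(0),\qquad c_l=\frac{B(\lambda_l)}{\lambda_l^\nu A'(\lambda_l)} .$$
Then $B/A=c_0+\sum_lc_l\lambda_lp^{\nu-1}/(p-\lambda_l)$. Formula (5) gives $\mathcal Z[B/A]=\Gamma(\lambda,e^\lambda,B)$, where
$$\Gamma(\lambda,x,B)=c_0+\sum_{l=1}^nc_l(\lambda,B)\,\chi_{x_l}\in\mathbb C^{d+1}.$$
We regard $\Gamma$ as a rational function of independent variables $\lambda$, $x$ and the coefficients of $B$. Since $q\ge1$, expanding $B/A$ at infinity gives
$$c_0+\sum_{l=1}^nc_l\lambda_l=0. \tag{6}$$

**Lemma 11.**

*(a) The rational functions $c_1,\dots,c_n$, together with $c_0$ if $\nu=2$, are linearly independent over $\mathbb C$.*

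*(b) Let $\xi\in\mathbb C^n$ be non-zero, and put $\partial_\xi=\sum_l\xi_l\,\partial/\partial\lambda_l$. At a generic point, the $d+1$ vectors $\partial\Gamma/\partial b_i$, $\partial\Gamma/\partial x_l$ and $\partial_\xi\Gamma$ are linearly independent.*

*Proof of Lemma 11.* For (a), take $B=1$, so that
$$c_0=\nu-1,\qquad c_l=-\lambda_l^{1-\nu}\prod_{i\ne l}(1-\lambda_l/\lambda_i)^{-1}.$$
Fix $\lambda_l$, and send the other zeros to infinity as distinct multiples of one parameter. Then $c_l\to-\lambda_l^{1-\nu}$ and $c_i\to0$ for $i\ne0,l$. Since $\lambda_l$ is arbitrary, a linear relation cannot involve $c_l$, nor $c_0$ when $\nu=2$.

For (b), we have $\partial\Gamma/\partial x_l=c_l\chi'_{x_l}$ with $c_l\not\equiv0$, so we may replace this vector by $\chi'_{x_l}$. The resulting determinant is rational, so one point where it is non-zero suffices.

Renumber so that $\xi_n\neq0$, and put $I=\{q,\dots,n\}$. Fix distinct $x_l\in(0,1)$ for $l\in I$, and let $D_I=\prod_{l\in I}(z-x_l)$. Set $\lambda_l=lt$ for $l<q$, and let $t\to\infty$. Then $c_l=O(t^{-2})$ for $1\le l<q$, and the other coefficients tend to those of $B/\prod_{l\in I}(1-p/\lambda_l)$. These limits are uniform under small complex shifts of $\lambda$, so the derivatives converge too.

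The space $\mathcal K(D_I)$ has dimension $m+2$, with coordinates $c_l$ for $l\in I$, together with $c_0$ if $\nu=2$. In the limit, the $m+1$ vectors $\partial\Gamma/\partial b_i$ span its hyperplane $c_0+\sum_Ic_l\lambda_l=0$. Differentiating this relation gives
$$\partial_\xi c_0+\sum_{l\in I}\lambda_l\,\partial_\xi c_l=-\sum_{l\in I}c_l\xi_l .$$
The right side is non-zero for suitable $B$ and $(\lambda_l)_{l\in I}$. For $\nu=2$, this is because the $c_l$, $l\in I$, are unconstrained. For $\nu=1$, we have $|I|\ge2$ and can choose $(\lambda_l)_{l\in I}$ not parallel to $(\xi_l)_{l\in I}$.

Adding $\partial_\xi\Gamma$ therefore gives all of $\mathcal K(D_I)$. Adding $\chi'_{x_l}$ for $l\in I$ gives $\mathcal K(D_I^2)$. This space has dimension $d+2-q$ and embeds in $\mathbb C^{d+1}$ by Lemma 6(c). By Lemma 6(d), it spans $\mathbb C^{d+1}$ together with the vectors $\chi'_x$. So $x_1,\dots,x_{q-1}$ can be chosen to complete a basis, and the determinant is non-zero for large $t$. ∎

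We use the following form of **Ax's theorem** [9, Theorem 3]. Let $f_1,\dots,f_h$ be holomorphic on a ball in $\mathbb C^d$ and linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_h,e^{f_1},\dots,e^{f_h})\ge h+\rho,$$
where $\rho$ is the generic rank of the Jacobian of $(f_1,\dots,f_h)$.

If a field $K$ of meromorphic functions contains these $2h$ functions and a system of local coordinates, then
$$\operatorname{trdeg}_{\mathbb C}K\ge h+d. \tag{7}$$
To see this, adjoin $d-\rho$ coordinates whose differentials are independent modulo the $df_i$. They are algebraically independent over the smaller field, since all its differentials lie in the span of the $df_i$.

**Lemma 12.** *Let $q\ge1$, and let $\Psi(\theta)$ be the vector of values of $\mathcal Z[G_\theta]$ at any $d+1$ fixed distinct points of the unit circle. For almost every $\theta\in\Theta$, no other $\tilde\theta\in\Theta$ satisfies $\Psi(\tilde\theta)=\Psi(\theta)$.*

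*Proof of Lemma 12.* Suppose that the exceptional set is not null.

*Step 1: an analytic family of coincidences.* Apply Lemma 10 to the counting measure on the given points and their conjugates. It shows that $\Psi$ is an immersion at some point. Compose $\Psi$ with a real linear map to obtain a real-analytic $\psi:\Theta\to\mathbb R^d$ whose Jacobian is non-singular at that point, and hence almost everywhere.

By Sard's theorem the critical values of $\psi$ form a null set. Their preimage is also null, since $\psi$ is a local diffeomorphism almost everywhere. We may thus restrict attention to pairs $(\theta,\tilde\theta)$ of regular points of $\psi$.

These pairs lie on countably many graphs $\tilde\theta=\tau(\theta)$. Here $\tau$ is $\psi$ followed by a local inverse of $\psi$, and it is an analytic diffeomorphism from a ball onto a set disjoint from that ball. For one such $\tau$, the identity $\Psi\circ\tau=\Psi$ holds on a set that is not null. It therefore holds on the whole ball.

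Shrink the ball and extend to a small complex ball, on which the zeros $\lambda_l$ of $A$ and $\tilde\lambda_l$ of $\tilde A$ are simple and holomorphic. Both $(\lambda,B)$ and $(\tilde\lambda,\tilde B)$ are coordinate systems. Put $x=e^\lambda$ and $\tilde x=e^{\tilde\lambda}$, and define
$$K=\mathbb C(\lambda,x,B),\qquad\tilde K=\mathbb C(\tilde\lambda,\tilde x,\tilde B).$$
By (7), the $d+n$ generators of each field are algebraically independent.

*Step 2: the two sets of poles are affinely related over $\mathbb Q$.* Let $\mathcal L$ be the lattice of pairs $(k,\tilde k)\in\mathbb Z^n\times\mathbb Z^n$ for which $k\cdot\lambda-\tilde k\cdot\tilde\lambda$ is constant. Both projections of $\mathcal L$ are injective, so its rank $s$ is at most $n$.

Let $K_0$ be generated by the entries of $\Gamma(\lambda,x,B)$ and by the functions $k\cdot\lambda$ and $e^{k\cdot\lambda}$, for $(k,\tilde k)\in\mathcal L$. Then $K_0\subset K\cap\tilde K$. Among the $\lambda_l$ and $\tilde\lambda_l$ there are $2n-s$ functions that are independent over $\mathbb Q$ modulo constants. By (7),
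$$2n-s+d\le\operatorname{trdeg}K\tilde K\le2(d+n)-\operatorname{trdeg}K_0 .$$
Hence
$$\operatorname{trdeg}K_0\le d+s. \tag{8}$$

Suppose that $s<n$. The transcendence degree of $K_0$ is the generic Jacobian rank of its generators with respect to the independent variables $(\lambda,x,B)$. Let $U\subset\mathbb C^n$ be the annihilator of the vectors $k$, so that $\dim U=n-s\ge1$.

The generators $k\cdot\lambda$ and $\prod_lx_l^{k_l}$ contribute rank $2s$. The common kernel of their differentials consists of the variations with $(d\lambda_l)_l\in U$, $(dx_l/x_l)_l\in U$ and $dB$ arbitrary. Apply Lemma 11(b) with a non-zero $\xi\in U$. It shows that $d\Gamma$ has rank at least $(m+1)+(n-s)+1$ on this kernel. The total rank is at least $d+s+1$, which contradicts (8).

Thus $s=n$. It follows that $\tilde\lambda$ is a rational matrix times $\lambda$, plus a constant vector.

*Step 3: the two models coincide.* For some positive integer $L$, all $x_l$ and $\tilde x_l$ lie in
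$$K_1=\mathbb C(e^{\lambda_1/L},\dots,e^{\lambda_n/L}).$$
This field is algebraic over $\mathbb C(x)$, so the variables $(\lambda,B)$ are algebraically independent over it. The functions in Lemma 11(a) therefore remain linearly independent over $K_1$.

Consider the identity
$$c_0+\sum_lc_l\chi_{x_l}=\tilde c_0+\sum_l\tilde c_l\chi_{\tilde x_l}. \tag{9}$$
Take any row vector over $K_1$ that annihilates all $\chi_{\tilde x_i}$, and also the constant filter if $\nu=2$. By (9) and the independence just noted, it annihilates each $\chi_{x_l}$. So $\chi_{x_l}$ lies in the $K_1$-span of those vectors.

The space $\mathcal K((z-x_l)D_{\tilde A})$ has dimension $n+2-\delta\le d+1$. By Lemma 6(c), at a generic point of the ball the linear relation is an identity of rational functions of $z$. Hence $x_l$ is one of the $\tilde x_i$.

By analyticity we may renumber so that $\tilde x=x$ identically. Then $\tilde\lambda=\lambda+\alpha$ for a constant vector $\alpha$. Equation (9) and Lemma 6(c) give $\tilde c_l=c_l$ for all $l\ge0$. Subtracting the two instances of (6) gives $\sum_lc_l\alpha_l=0$, so $\alpha=0$ by Lemma 11(a).

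The two models thus have the same poles and the same coefficients $c_l$. Hence $\tau(\theta)=\theta$, which contradicts Step 1. ∎
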